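# No Spurious Optima for Affine Anisotropic Tail-Adaptive Flows on Linearly Mixed StudentT Targets with Tail Parameters at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic tail-adaptive flows (ATAF) learn one tail parameter per coordinate in order to represent more targets. We ask whether these parameters also help the optimizer. We study the exact evidence lower bound (ELBO) when the transport map is affine and the target is an invertible affine image of independent StudentT variables. If all the target's tail parameters are at least 2, we prove that in every dimension each stationary point of the ATAF objective either equals the target or is a strict saddle. Sharing one tail parameter destroys this property. For a target whose tail parameters all equal some $\alpha\in(1,3)$, the shared family contains the target, yet in every large dimension $d$ it has a local optimum with KL divergence at least a constant times $d$. So for $2\le\alpha<3$, anisotropic tail parameters remove spurious optima even when the target is tail-isotropic.

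## 1 Introduction

A flow-based variational family consists of a base distribution and a learnable transport map. For fat-tailed targets, tail-adaptive flows (TAF) [10] use a product of StudentT variables with one learned number of degrees of freedom. Liang, Hodgkinson and Mahoney [13] introduced ATAF, which learns a separate number for each coordinate.

Their analysis describes tails along the coordinate axes, and they give a StudentT product rotated by $\pi/4$ as a case where this description is inadequate. An affine transport map can represent that target exactly. To find it, however, the optimizer must discover the tail axes and the tail parameters together, and this is a nonconvex problem.

We ask whether the optimizer can be trapped at the wrong axes, and whether the answer differs between TAF and ATAF. For affine maps, the exact ELBO, and linearly mixed StudentT targets, we prove the following.

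- **ATAF has no spurious local optima when all target tail parameters are at least 2** (Theorem 5). This covers every such target with finite variance. There is no condition on the dimension, on the invertible mixing matrix, or on gaps between tail parameters.
- **TAF has spurious local optima in all large dimensions when the target tail parameters all equal some $\alpha\in(1,3)$** (Theorem 7). The same holds if the base tail parameter is fixed at its true value.

The difference comes from a first-order inequality (Theorem 2). A base coordinate that is spread over many target axes is driven towards a light tail. Our spurious optima need coordinates that are both spread out and fat-tailed. TAF permits this combination, because the correctly aligned coordinates hold the shared parameter in place.

## 2 Background: affine tail-adaptive flows

Let $T_\nu$ be the law with density proportional to $(1+z^2)^{-(\nu+1)/2}$. This is StudentT$(\nu)$ divided by $\sqrt\nu$, a rescaling that the affine map absorbs.

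**Definition 2.1.** Let $\mu_{A,b,\nu}$ be the law of $AZ+b$, where the $Z_j\sim T_{\nu_j}$ are independent. *Affine ATAF* is the family of these laws with $A\in GL_d(\mathbb R)$, $b\in\mathbb R^d$ and $\nu\in(0,\infty)^d$. *Affine TAF* is the subfamily with $\nu_1=\dots=\nu_d$.

**Assumption 1:** The target is $\pi=\mu_{A^*,b^*,\alpha}$ for some invertible $A^*$, some $b^*$, and tail parameters $\alpha\in(0,\infty)^d$.

Maximizing the ELBO is equivalent to minimizing
$$F(A,b,\nu)=\mathrm{KL}(\mu_{A,b,\nu}\,\|\,\pi).$$
By affine invariance we take $A^*=I$ and $b^*=0$. We write $\beta_i=\alpha_i+1$.

**Definition 2.2.** A local minimum is *spurious* if $F>0$ there. A point is *stationary* if the derivatives of $F$ in $b$, in $\nu$ and in the nonzero entries of $A$ vanish. It is a *strict saddle* if, in addition, $F$ has a strictly negative second derivative along some line $A+\varepsilon D$.

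We omit the zero entries because $F$ need not be differentiable in them when $\nu_j\le1$. Every local minimum is stationary.

### 2.1 StudentT characteristic functions

The Gaussian scale mixture representation gives the characteristic function of $T_\nu$ as
$$\varphi_\nu(t)=\mathbb E\,e^{-t^2/(4\Gamma)}\ \propto\ |t|^{\nu/2}K_{\nu/2}(|t|),\qquad \Gamma\sim\mathrm{Gamma}(\nu/2,1).$$
Put $r_\nu=-\varphi_\nu'/\varphi_\nu$. For $t>0$ this equals $K_{\nu/2-1}/K_{\nu/2}$, and Bessel's equation gives
$$r_\nu'=r_\nu^2+(\nu-1)r_\nu/t-1.\tag{1}$$

We use three classical results.

- **(G)** There is a positive measure $m_\nu$ on $(0,\infty)$ with $r_\nu(t)/t=\int (t^2+s)^{-1}m_\nu(ds)$ [7]. In particular, $r_\nu/t$ is strictly decreasing. Its limit at $0$ is the variance of $T_\nu$, which is $1/(\nu-2)$ for $\nu>2$ and infinite otherwise.
- **(BL)** For a probability density $e^{-U}$ on an interval with $U''>0$, we have $\operatorname{Var}f\le\mathbb E[f'^2/U'']$ [4].
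- **(M)** Let $S$ be log-concave, decreasing and integrable on $[0,\infty)$, with $S(0)=1$. Then the sequence $M_0=1$, $M_p=\int t^{p-1}S\,dt/(p-1)!$ is log-concave [3].

For $\nu=n+2>2$, define the following functions of $t>0$:
$$y=t\,r_n,\qquad k=\frac n{n+y},\qquad \bar k=1-k,\qquad \lambda=\frac{ty'}y,\qquad g=-tk'=\lambda k\bar k.$$
The Bessel recurrences and (1) give
$$r_\nu=\frac{tk}n,\qquad r_\nu'=\frac{k-g}n,\qquad k\varphi_\nu=\varphi_n,\qquad ty'=y^2+ny-t^2.\tag{2}$$

The next lemma collects Turán-type inequalities (compare [2]) in the form we need.

**Lemma 1.**

*(a) If $\nu\ge1$, then $r_\nu\le1$ and $r_\nu$ is nondecreasing, so $\varphi_\nu$ is log-concave. If $\nu\le1$, then $r_\nu\ge1$ and $r_\nu$ is nonincreasing on $(0,\infty)$.*

*(b) We have $0<\lambda\le2$. Also, $\lambda\ge1$ if $n\ge1$, and $\lambda\le1$ if $n\le1$.*

*(c) If $n\le1$, then $\lambda k\ge n/(1+t)$.*

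*(d) If $n\ge1$, then $\lambda-1\ge (n-1)k/(2n)$.*

*Proof.* (a) We have $r_1\equiv1$. The function $K$ increases with the absolute value of its order, so $r_\nu<1$ for $\nu>1$. At a zero of $r_\nu'$, (1) gives $r_\nu''=-(\nu-1)r_\nu/t^2<0$. Hence if $r_\nu'\le0$ somewhere, it is negative from then on. This contradicts $r_\nu(\infty)=1$. For $\nu<1$ all signs reverse.

(b) By (G), $y'>0$ and $y/t^2$ decreases. The rest is (a) applied to $y/t=r_n$.

(c) By (2), $\lambda k=ny'/(y'+t)$, so it suffices to show $y'\ge1$. Wherever $y'<1$,
$$(y+n/2)^2=ty'+t^2+n^2/4<(t+1/2)^2,$$
and therefore $ty''=(2y+n-1)y'-2t<0$. So $y'$ would stay below a constant smaller than 1, contradicting $y\ge t$.

(d) Put $s=\lambda-1\ge0$ and $z=s(n+y)\ge0$. Differentiating $\lambda=y+n-t^2/y$ gives $ts'=s(2y+n-s)-(n-1)$. Thus
$$tz'=(n+y)(2z-n+1)-s\big[(n+y)(n+s)-(1+s)y\big]\le(n+y)(2z-n+1).$$
If $2z<n-1$ somewhere, then $z\to-\infty$, which is impossible. □

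## 3 Stationary points of the ATAF objective

### 3.1 First and second variations

Let $\mathsf h(\nu)$ be the entropy of $T_\nu$, and put $\Phi_i(s)=\prod_l\varphi_{\nu_l}(sA_{il})$. Since $\frac12\log(1+x^2)=\int_0^\infty(1-\cos sx)e^{-s}\,ds/s$,
$$F=-\log|\det A|-\sum_j\mathsf h(\nu_j)+\sum_i\beta_i\int_0^\infty\big(1-\cos(sb_i)\Phi_i(s)\big)e^{-s}\frac{ds}s+\text{const}.\tag{3}$$
The derivative in $b_i$ is $\beta_i\int\sin(sb_i)\Phi_ie^{-s}ds$. It has the sign of $b_i$, because $\Phi_ie^{-s}$ is strictly decreasing. So $b=0$ at every stationary point.

Set $b=0$. For each nonzero entry of $A$, define
$$S_{ij}(t)=e^{-t/|A_{ij}|}\,\Phi_i(t/|A_{ij}|),\qquad P_{ij}=\beta_i\int_0^\infty r_{\nu_j}S_{ij}\,dt>0.$$
Put $P_{ij}=0$ at the zero entries. Differentiation and integration by parts give
$$A_{ij}\frac{\partial F}{\partial A_{ij}}=P_{ij}-A_{ij}(A^{-1})_{ji},\qquad \sum_jP_{ij}=\beta_i\int_0^\infty(1-\Phi_i)e^{-s}ds.\tag{4}$$

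Call $(A,0,\nu)$ *balanced* if $P_{ij}=A_{ij}(A^{-1})_{ji}$ for all $i,j$. Stationary points are balanced. At a balanced point $(P_{ij})$ is doubly stochastic, and $P_{ij}$ can be read as the share of base coordinate $j$ sent to target axis $i$.

A *block* is a connected component of the bipartite graph of nonzero entries. It is *trivial* if it has a single entry. At a balanced point, every $P_{ij}$ in a nontrivial block is less than 1.

If $D$ is supported on columns with $\nu_l>2$, the second derivative of $F$ along $D$ exists and equals
$$Q(D)=\operatorname{tr}\big((A^{-1}D)^2\big)+\sum_i\beta_i\int_0^\infty\Big[\sum_l r'_{\nu_l}(sA_{il})D_{il}^2-\Big(\sum_l r_{\nu_l}(sA_{il})D_{il}\Big)^2\Big]s\Phi_ie^{-s}ds.\tag{5}$$

Let $\langle\cdot\rangle_{ij}$ denote expectation under the density proportional to $tS_{ij}(t)$ on $(0,\infty)$. With $u_i=\beta_i\int s\Phi_ie^{-s}ds$, we have $P_{ij}=u_iA_{ij}^2\langle r_{\nu_j}/t\rangle_{ij}$. When $n_j=\nu_j-2>0$, define
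$$w_{ij}=\langle k\rangle_{ij}\in(0,1),\qquad \delta_{ij}=\langle g\rangle_{ij}/w_{ij}>0.$$
By (2),
$$u_iA_{ij}^2=n_jP_{ij}/w_{ij},\qquad u_iA_{ij}^2\langle r'_{\nu_j}\rangle_{ij}=P_{ij}(1-\delta_{ij}).\tag{6}$$

### 3.2 Mixed coordinates learn light tails

**Theorem 2** (Learned tail parameters)**.** *Under Assumption 1, let $(A,0,\nu)$ be balanced and fix a column $j$.*

*(a) If $\nu_j<\min_i\alpha_i$, then $\partial F/\partial\nu_j<0$.*

*(b) If all $\nu_l\ge1$ and $P_{ij}<(\alpha_i+1)/(\nu_j+1)$ for every $i$, then $\partial F/\partial\nu_j<0$.*

*(c) If $(i,j)$ is a trivial block and $\partial F/\partial\nu_j=0$, then $|A_{ij}|=1$ and $\nu_j=\alpha_i$.*

For example, when all $\nu_l\ge1$, a coordinate shared equally among $m$ axes of tail parameter $\alpha$ can be stationary only if $\nu_j+1\ge m(\alpha+1)$.

*Proof.* In this proof write $\nu=\nu_j$. For a fixed continuous, exponentially decaying function $\Delta$ on $[0,\infty)$, put
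$$\mathcal D(\Delta)=\frac{\partial}{\partial\nu}\int_0^\infty(1-\varphi_\nu)\,\Delta\,\frac{dt}t .$$

*Claim. Suppose $\Delta\not\equiv0$ and $\int\varphi_\nu'\Delta\,dt=0$. Suppose also that $\Delta\ge0$ before some $t_0$ and $\Delta\le0$ after it. Then $\mathcal D(\Delta)<0$.*

Let $G(\gamma)=\int(1-e^{-t^2/(4\gamma)})\Delta\,dt/t$, which is $O(\log(2+1/\gamma))$. Differentiating the gamma density in its shape gives the first identity below, and integrating by parts gives the second:
$$\mathcal D(\Delta)=\tfrac12\operatorname{Cov}(G(\Gamma),\log\Gamma),\qquad \operatorname{Cov}(G(\Gamma),\Gamma)=\mathbb E[\Gamma G'(\Gamma)]=\tfrac12\int\varphi_\nu'\Delta\,dt=0.$$
By the sign pattern of $\Delta$, the function
$$-4\gamma^2e^{t_0^2/(4\gamma)}G'(\gamma)=\int t\,e^{(t_0^2-t^2)/(4\gamma)}\Delta(t)\,dt$$
is strictly decreasing in $\gamma$. It changes sign, because $\mathbb E[\Gamma G'(\Gamma)]=0$. So $G$ strictly decreases and then strictly increases.

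The set $\{G<\mathbb EG(\Gamma)\}$ is therefore an interval $(\gamma_1,\gamma_2)$. We have $0<\gamma_1<\gamma_2<\infty$, since otherwise $\operatorname{Cov}(G(\Gamma),\Gamma)\ne0$. Let $\ell$ be the affine function that agrees with $\log$ at $\gamma_1$ and $\gamma_2$. Then $\log-\ell$ and $G-\mathbb EG(\Gamma)$ have opposite signs, so
$$\operatorname{Cov}(G(\Gamma),\log\Gamma)=\mathbb E\big[(G(\Gamma)-\mathbb EG(\Gamma))(\log\Gamma-\ell(\Gamma))\big]<0.$$
This proves the claim.

The one-dimensional objective with target $T_\nu$ is minimized at the target. Its two first-order conditions are
$$\int(-\varphi_\nu')e^{-t}dt=\int(1-\varphi_\nu)e^{-t}dt=\frac1{\nu+1},\qquad \mathsf h'(\nu)=(\nu+1)\mathcal D(e^{-t}).\tag{7}$$
Since $\sum_iP_{ij}=1$, (3) and (7) give
$$\frac{\partial F}{\partial\nu_j}=\sum_{i:\,A_{ij}\ne0}P_{ij}\mathcal D(\Delta_i),\qquad \Delta_i=\frac{\beta_i}{P_{ij}}\frac{S_{ij}}{\varphi_\nu}-(\nu+1)e^{-t},\qquad\int\varphi_\nu'\Delta_i\,dt=0.$$

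(a) By (4),
$$\int\big(1-\varphi_\nu(sA_{ij})\big)e^{-s}ds\le1/\beta_i<1/(\nu+1).$$
Comparison with (7) shows $|A_{ij}|<1$. Hence $e^t\Delta_i$ is strictly decreasing, and the claim applies to each $\Delta_i$.

(b) By Lemma 1(a), $e^tS_{ij}/\varphi_\nu$ is log-concave. Also $\Delta_i(0)>0$. So $\{\Delta_i>0\}$ is an initial interval, and the claim applies again.

(c) Here $\Delta_i=\beta_ie^{-t/|A_{ij}|}-(\nu+1)e^{-t}$. Unless it vanishes identically, the claim applies to $\Delta_i$ or to $-\Delta_i$. □

### 3.3 Directions of negative curvature

We test $Q$ on a rank-two direction built from one entry, called the pivot. This device is adapted from Jin's analysis of the $\ell_4$ norm on the orthogonal group [11].

**Lemma 3.** *At a balanced point, consider a nontrivial block whose columns all have $\nu_l>2$. Suppose $Q(D)\ge0$ for all $D$ supported on its rows and columns. Fix a nonzero entry $(i,j)$ of the block. Write $P,w,\delta,n$ for its values, and put $\bar P=1-P$.*

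*(a) We have $w\ge n/(n+1+P)$.*

*(b) Let $\rho$ and $\delta_{\rm row}$ be the averages of $1/w_{il}$ and $\delta_{il}$ over $l\ne j$, with weights $P_{il}/\bar P$. Define $\sigma$ and $\delta_{\rm col}$ in the same way along column $j$. With $\Omega=w\rho\sigma$,*
$$(1+P)\frac{\Omega-1}{\Omega+P}\ \ge\ \delta+\frac P{\bar P}(\delta_{\rm row}+\delta_{\rm col}).\tag{8}$$

*Proof.* (a) For $D=A_{ij}e_ie_j^\top$, equations (1), (5) and (6) give $Q(D)=P(P+n+1-n/w)$.

(b) For $m\ne i$, $l\ne j$ and a real parameter $\eta$, set
$$D_{ij}=\bar PA_{ij},\qquad D_{il}=-PA_{il},\qquad D_{mj}=-PA_{mj},\qquad D_{ml}=-P\eta\,\frac{A_{mj}A_{il}}{A_{ij}}.$$
Let $U$ have columns $e_i$ and $Ae_j/A_{ij}-e_i$. Let $V$ have columns $A_{ij}e_j$ and $A^\top e_i-A_{ij}e_j$. Then
$$D=U\begin{pmatrix}\bar P&-P\\-P&-P\eta\end{pmatrix}V^\top,\qquad V^\top A^{-1}U=\begin{pmatrix}P&\bar P\\ \bar P&-\bar P\end{pmatrix}.$$
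Hence
$$\operatorname{tr}\big((A^{-1}D)^2\big)=P^2\bar P^2(\eta-1)^2-2P\bar P(P+\bar P\eta).$$

Drop the negative square in (5). By (6), the entries in row $i$ or column $j$ contribute
$$P\bar P^2(1-\delta)+P^2\bar P(2-\delta_{\rm row}-\delta_{\rm col}).$$
For the remaining entries use $r'_{\nu_l}\le1/n_l$. By (6), they contribute at most
$$\frac{P^2\eta^2}{A_{ij}^2}\sum_{m\ne i}u_mA_{mj}^2\sum_{l\ne j}\frac{A_{il}^2}{n_l}=P\bar P^2\eta^2\Omega ,$$
where the sums run over the block. Therefore
$$0\le\frac{Q(D)}{P\bar P^2}\le P(\eta-1)^2-2\eta+\eta^2\Omega+1-\delta-\frac P{\bar P}(\delta_{\rm row}+\delta_{\rm col}).$$
Taking $\eta=(1+P)/(\Omega+P)$ gives (8). □

To contradict (8), we need lower bounds on $\delta$ and a comparison between $w$ and $P$.

**Lemma 4.** *Suppose all $\nu_l\ge1$. Fix a nonzero entry with $n=\nu_j-2>0$, drop its indices, and put $p=P/\beta$.*

*(a) If $n\ge1$, then $\delta\ge\frac45(1-w)$.*

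*(b) If $n\ge4$, then $\delta\ge1-w$.*

*(c) If $n\le1$, $p\le\frac1{12}$ and $w\ge n/3$, then $\delta\ge\frac25n(1/w-1)$.*

*(d) If $n\ge1$, there is a strictly increasing function $Y$, depending only on $n$, such that*
$$Y(2np)\le n(1/w-1)\le Y(6np).$$

*Proof.* Write $S=e^{-L}$. By Lemma 1(a), $L'\ge r_{\nu_j}$ and $L''\ge r'_{\nu_j}\ge0$. We also have
$$w(1-w)=\langle k\bar k\rangle+\operatorname{Var}k=\langle g/\lambda\rangle+\operatorname{Var}k.\tag{9}$$

(a) Apply (BL) in the variable $t$, where $U''\ge t^{-2}$. This gives $\operatorname{Var}k\le\langle g^2\rangle$. Now $g\le\lambda/4$, and $1/\lambda+\lambda/4\le5/4$ on $[1,2]$. So (9) gives $w(1-w)\le\frac54\langle g\rangle$.

(b) Apply (BL) in the variable $\log t$. By (2) and $\lambda\le2$,
$$U''=tL'+t^2L''\ \ge\ tr_{\nu_j}+t^2r'_{\nu_j}=\bar k\,(n/k-\lambda)(2-\lambda\bar k)\ \ge\ 2\bar k(4-\lambda).$$
Thus
$$w(1-w)\le\Big\langle g\Big(\frac1\lambda+\frac{\lambda k}{2(4-\lambda)}\Big)\Big\rangle,$$
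and it suffices to show $\lambda^2k\le2(\lambda-1)(4-\lambda)$. For $\lambda\in[\frac43,2]$ this holds even with $k=1$. For $\lambda\in[1,\frac43]$ it follows from $k\le\frac83(\lambda-1)$, which Lemma 1(d) provides.

(c) Lemma 1(c) and Jensen's inequality give
$$\langle g\rangle\ge n\Big\langle\frac{\bar k}{1+t}\Big\rangle\ge\frac{n(1-w)}{1+\langle t\bar k\rangle/\langle\bar k\rangle}.$$
The function $\bar k/t$ is nonincreasing, because $t\bar k'/\bar k=\lambda k\le1$. Chebyshev's association inequality and (M) then give
$$\frac{\langle t\bar k\rangle}{\langle\bar k\rangle}\le\frac{\langle t^2\rangle}{\langle t\rangle}=\frac{3M_4}{M_3}\le3\sqrt{M_2}.$$
Finally, $M_2=\int tS\,dt=np/w\le\frac14$.

(d) Let $\tilde S=kS$. By (2), $\tilde S$ is $S$ with the factor $\varphi_{\nu_j}$ replaced by $\varphi_n$, so it is log-concave. Each of its factors is a Gaussian scale mixture, including the exponential factor, which is a rescaled $\varphi_1$. Hence $\tilde S(t)=\mathbb Ee^{-t^2/\Xi}$ for a positive random variable $\Xi$. Using (M) for $\tilde S$,
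$$\mathbb E\Xi=2\int t\tilde S\,dt=2np,\qquad \mathbb E\Xi^2=2\int t^3\tilde S\,dt\le12(np)^2.$$
Put $Y(\xi)=\int_0^\infty y(\sqrt{\xi x})e^{-x}dx$. Since $1/k=1+y/n$,
$$n(1/w-1)=\frac{\int ty\tilde S\,dt}{\int t\tilde S\,dt}=\frac{\mathbb E[\Xi\, Y(\Xi)]}{\mathbb E\Xi}.$$
By (G), $Y$ is a positive mixture of the functions $\xi/(\xi+s)$. So $Y$ is strictly increasing and concave, while $\xi Y(\xi)$ is convex. By Jensen's inequality, the last ratio lies between $Y(\mathbb E\Xi)$ and $Y(\mathbb E\Xi^2/\mathbb E\Xi)$. □

### 3.4 Absence of spurious optima

**Theorem 5** (Landscape of affine ATAF)**.** *Under Assumption 1, suppose $\alpha_i\ge2$ for all $i$. Then every stationary point of $F$ on $GL_d(\mathbb R)\times\mathbb R^d\times(0,\infty)^d$ either satisfies $\mu_{A,b,\nu}=\pi$ or is a strict saddle. In particular, every local maximum of the ELBO recovers the target's tail axes and tail parameters, up to order and sign.*

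*Proof.* Take a stationary point that is not a strict saddle. By Theorem 2(a), all $\nu_j\ge2$. By Theorem 2(b),
$$\text{every column }j\text{ has an entry with }\ P_{ij}/\beta_i\ge1/(\nu_j+1).\tag{10}$$
By Theorem 2(c), it suffices to show that all blocks are trivial.

Suppose some block is nontrivial. In it $P_{ij}<1$ and $\beta_i\ge3$, so (10) forces $n_j>0$ for all its columns. Lemmas 3 and 4 therefore apply.

*Case 1: the smallest $n_j$ in the block is $n\le1$.*

In a column attaining this minimum, take the entry given by (10) as the pivot. Then $P\ge3/(n+3)$, so $\bar P/P\le n/3$ and $\bar P\le\frac14$.

Consider any other nonzero entry in the pivot's row or column, and mark its values with primes. It has $n'\ge n$ and $P'\le\frac14$. We claim that
$$\delta'\ge\frac n3\Big(\frac1{w'}-1\Big).$$

- If $n'\le1$, Lemma 3(a) gives $w'\ge n'/3$, and the claim follows from Lemma 4(c).
- If $n'\ge1$, Lemma 3(a) gives $w'\ge\frac49$. Lemma 4(a) then gives $\delta'\ge\frac{16}{45}(1/w'-1)$, and $\frac{16}{45}>\frac13$.

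Averaging, and using $\delta>0$, shows that the right side of (8) is strictly larger than $\rho+\sigma-2$. The left side increases with $\Omega$, and $\Omega\le\rho\sigma$. Since $\rho\sigma\ge1$, the left side is at most
$$2\,\frac{\rho\sigma-1}{\rho\sigma+1}\le2(\sqrt{\rho\sigma}-1)\le\rho+\sigma-2.$$
This is a contradiction.

*Case 2: all $n_j$ in the block exceed 1.*

Take as the pivot an entry of the block with the smallest $w$. By Lemma 3(a), $w\ge n/(n+2)\ge\frac13$. Put $s=w\sqrt{\rho\sigma}\in[w,1]$. Lemma 4(a) and the minimality of $w$ give
$$\delta_{\rm row}+\delta_{\rm col}\ge\tfrac45w(\rho+\sigma-2)\ge\tfrac85(s-w).$$
The left side of (8) is $J(s)=(1+P)(s^2-w)/(s^2+wP)$, and
$$J(1)-J(s)=\frac{w(1+P)^2(1-s^2)}{(1+wP)(s^2+wP)}\ge\frac{2P(1-s)}{1+wP}.$$
The last inequality holds because
$$w\big[(1+P)^2(1+s)-2P^2\big]\ge2ws(1+2P)\ge2Ps^2.$$
With $\zeta=\bar P/(1+wP)$, inequality (8) now yields
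$$\delta-\zeta(1-w)\le\frac{2P}{\bar P}\Big(\zeta-\frac45\Big)(s-w).\tag{11}$$

Since $\delta\ge\frac45(1-w)$, (11) forces $\zeta\ge\frac45$. Equivalently,
$$P\le1/(5+4w).\tag{12}$$
Substituting $s\le1$, $\zeta\le\bar P$ and $\bar P\ge\frac45$ into (11) gives $\delta\le(1-P/2)(1-w)$. So Lemma 4(b) implies
$$n<4.\tag{13}$$

Now compare the pivot with the entry that (10) provides in the same column, again marked with primes. Since $w\le w'$, Lemma 4(d) gives $Y(2np')\le Y(6np)$. Hence
$$P\ge3p\ge p'\ge1/(n+3).$$
Together with (12), this gives $n+3\ge5+4n/(n+2)$, that is, $n^2\ge4n+4$. This contradicts (13). □

## 4 Failure of a shared tail parameter

Our spurious optima are built from weighing matrices. A *weighing matrix of weight $q$* is a square $\{0,\pm1\}$ matrix $W$ with $WW^\top=qI$. We need one whose zero pattern is rigid in a quantitative sense. Below, $\|\cdot\|$ is the Frobenius norm.

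**Lemma 6.** *Let $q$ be an odd power of 2, and put $\tau=(2\sqrt q+1)/q$. There is a weighing matrix $W$ of order $q^2/2$ and weight $q$ such that $O=W/\sqrt q$ satisfies*
$$\operatorname{tr}\big((O^\top D)^2\big)\ge-\tau\|D\|^2$$
*for every real $D$ that vanishes wherever $W$ does.*

*Proof.* On $\mathbb F_q$, let $\chi=(-1)^{\operatorname{Tr}}$, $H=\{\operatorname{Tr}=0\}$ and $C=\{\operatorname{Tr}=1\}=1+H$. Index rows and columns by $\mathbb F_q\times H$, and set
$$W_{(x,h),(y,h')}=\frac2q\sum_{c\in C}\chi\big(c(h+h'+xy)\big).$$
This equals $1$ if $h+h'+xy=0$, equals $-1$ if $h+h'+xy=1$, and vanishes otherwise.

The functions $h\mapsto\sqrt{2/q}\,\chi(ch)$, for $c\in C$, form an orthonormal basis of $\mathbb R^H$. In this basis $O$ is block diagonal, with blocks $O_c(x,y)=\chi(cxy)/\sqrt q$. So $O$ is orthogonal.

Write $D$ as the entrywise product of $O$ with $\sum_{v\in H}\phi_v(x,y)\chi(vh)$. Its $(c+v,c)$ block is then $\phi_v(x,y)O_c(x,y)$. Put
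$$f_{v,\xi}(y)=q^{-1/2}\sum_x\phi_v(x,y)\chi(\xi x).$$
Then $\|D\|^2=\frac12\sum_{v,\xi}\|f_{v,\xi}\|^2$, and
$$\begin{aligned}\operatorname{tr}\big((O^\top D)^2\big)&=q^{-2}\sum_{v,c}\ \sum_{x,y,x',y'}\phi_v(x,y)\phi_v(x',y')\,\chi\big((x+x')(cy+(c+v)y')\big)\\&=\tfrac12\sum_{v,\xi}f_{v,\xi}^\top N_{v,\xi}f_{v,\xi},\end{aligned}$$
where
$$N_{v,\xi}f(y)=\frac2q\sum_{c\in C}f\Big(\frac{cy+\xi}{c+v}\Big).$$

If $v=0$, the additive characters diagonalize $N_{v,\xi}$. Each eigenvalue is either 1 or
$$q^{-1}\Big(-1-\sum_{c\ne0}\chi(c+z/c)\Big)\quad\text{for some }z\ne0.$$
If $v\ne0$, all the affine maps fix $\xi/v$. The indicator of this point and the multiplicative characters centred at it form an orthogonal eigenbasis. Each eigenvalue is either 1 or
$$q^{-1}\Big(-1-\sum_{c\ne0,v}\chi(c)\,\psi\big(c/(c+v)\big)\Big)\quad\text{for a nontrivial multiplicative character }\psi.$$
By Weil's bounds for Kloosterman sums and mixed character sums [14, Chapter II], both sums have modulus at most $2\sqrt q$. □

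**Theorem 7** (Spurious optima of affine TAF)**.** *For every $\alpha\in(1,3)$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let the target satisfy Assumption 1 with all tail parameters equal to $\alpha$. Then $F$ restricted to affine TAF has a local minimum with $F\ge cd$. The same holds when the shared tail parameter is fixed at $\alpha$.*

*Proof.* Write $\nu$ for the shared parameter and $\beta=\alpha+1$.

*The candidate.* For $m\in\{1,q\}$, let $a_m(\nu)>0$ be the unique solution of
$$\beta\int_0^\infty\big(1-\varphi_\nu(a_ms)^m\big)e^{-s}ds=1.$$
It is continuous in $\nu$. Let $A(\nu)$ be block diagonal, with $B$ blocks $a_qW$ and $N$ scalar blocks $a_1$. By (4), $(A(\nu),0,\nu)$ is balanced.

*A smooth lower bound.* For a large constant $R$, put
$$\tilde\varphi(t)=\mathbb E\exp\big(-\tfrac{t^2}2\min\{R,(2\Gamma)^{-1}\}\big)\ge\varphi_\nu(t),\qquad \kappa=-\tilde\varphi''(0).$$
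As $R\to\infty$, $\kappa$ increases to the variance of $T_\nu$. Define $\tilde F(A,\nu)$ by (3) with $b=0$, using $\tilde\varphi$ at the positions where $A(\nu)$ vanishes. Then $F(A,b,\nu)\ge\tilde F(A,\nu)$, with equality at $(A(\nu),0,\nu)$.

For $\nu>1$, the functions $t\varphi_\nu'$ and $t^2\varphi_\nu''$ are bounded and are $O(t)$ at zero, locally uniformly in $\nu$. So near the candidate, $\tilde F$ has two derivatives in $A$ that are jointly continuous in $(A,\nu)$. Its gradient in $A$ vanishes at $A(\nu)$. Its Hessian $Q$ there is given by (5), with $r'(0)$ replaced by $\kappa$.

For a block of weight $m$, put
$$\omega=\frac1{ma_m^2}=u\langle r_\nu/t\rangle,\qquad \theta=\frac{\langle r_\nu'\rangle}{\langle r_\nu/t\rangle}\le1,\qquad K=\frac\kappa{\langle r_\nu/t\rangle}.$$
By (G), $K>1$ for both weights once $R$ is large. The form $Q$ splits into a term for each diagonal block and a term for each pair of blocks.

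*Pairs of blocks.* Two opposite off-diagonal blocks $D$ and $D'$ contribute at least
$$K\omega\|D\|^2+K'\omega'\|D'\|^2-2\sqrt{\omega\omega'}\,\|D\|\|D'\|.$$
This is positive definite, because $KK'>1$.

*Diagonal blocks.* The form $Q$ is positive definite on row rescalings, because $s\mapsto\log(1+e^{2s}x^2)$ has positive second derivative for $x\neq0$. This settles the scalar blocks.

On a $W$ block, let $\mathcal TD=OD^\top O$, which is a self-adjoint involution. Let $\Pi$ be restriction to the support of $W$. Both operators fix row rescalings. The negative square in (5) depends only on the projection of $D$ onto row rescalings. So row rescalings decouple from their orthogonal complement, and on that complement
$$Q(D)/\omega=\operatorname{tr}\big(D^\top(K+\mathcal T)D\big)-(K-\theta)\|\Pi D\|^2.$$
We have $(K+\mathcal T)^{-1}=(K-\mathcal T)/(K^2-1)$, and Lemma 6 says that $\Pi\mathcal T\Pi\succeq-\tau\Pi$. The form is therefore positive definite provided
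$$(K-\theta)(K+\tau)<K^2-1.\tag{14}$$

*Choice of $q$ and $R$.* Set $\nu=\alpha$ and let $q\to\infty$. Then $\tau\to0$ and $a_q\to0$. Under $\langle\cdot\rangle$, the variable $t/a_q$ has density proportional to $s\Phi(s)e^{-s}$ with $\Phi$ decreasing, so $\langle t\rangle\le2a_q$. Hence $\langle r_\alpha/t\rangle$ tends to the variance of $T_\alpha$. By (1),
$$\theta\ge\alpha-1-1/\langle r_\alpha/t\rangle.$$

- If $\alpha\le2$, the variance is infinite, so $\theta>\tau$ for large $q$. Inequality (14) reads $K(\theta-\tau)>1-\theta\tau$, and it holds for large $R$.
- If $2<\alpha<3$, first take $R=\infty$. Then $K>1$, $K\to1$, and $K-\theta\le(\alpha-1)(K-1)$. So (14) follows from $(\alpha-1)(K+\tau)<K+1$, which holds for large $q$ because $\alpha<3$. It persists for large finite $R$.

Fix such $q$ and $R$. By continuity, $Q$ is positive definite for all $\nu$ in a compact interval $I\subset(1,3)$ containing $\alpha$ in its interior. This interval does not depend on $B$ or $N$.

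*The shared parameter.* We have
$$F(A(\nu),0,\nu)=Bf_q(\nu)+Nf_1(\nu),$$
where $f_q$ and $f_1$ are the KL divergences of single blocks. Both are continuous, and $f_1$ vanishes exactly at $\alpha$. Also $f_q>0$ on $I$. Indeed, by the Darmois–Skitovich theorem, two linear forms in independent variables cannot be independent if they share a non-Gaussian variable.

Thus there is $N_0$ such that, whenever $N\ge N_0B$, this sum attains its minimum over $I$ at an interior point $\hat\nu$. For $(A,b,\nu)$ near $(A(\hat\nu),0,\hat\nu)$,
$$F(A,b,\nu)\ge\tilde F(A,\nu)\ge\tilde F(A(\nu),\nu)\ge F(A(\hat\nu),0,\hat\nu)\ge B\min_If_q .$$
Take $B=\lfloor d/(q^2/2+N_0)\rfloor$, and let the remaining blocks be scalar. When the parameter is fixed, use $\alpha$ in place of $\hat\nu$. □

At these points Theorem 2(b) gives $\partial F/\partial\nu_j<0$ for every column of a $W$ block. Releasing the tail parameters therefore gives a first-order escape direction. For lighter targets, sharing does no harm.

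**Corollary 8.** *Under Assumption 1 with all tail parameters equal to some $\alpha\ge6$, affine TAF has no spurious local minimum.*

*Proof.* A local minimum is balanced, and Theorem 2(a) gives $\nu\ge\alpha\ge6$. The derivation of (13) used no stationarity in $\nu$, so all blocks are trivial. By (4), the nonzero entries of $A$ have equal moduli. The derivatives $\partial F/\partial\nu_j$ are then equal, and their sum is zero. Theorem 2(c) completes the proof. □

### 4.1 Limitations of the theory

- The transport map is affine, the target lies in the variational family, and the ELBO is evaluated exactly.
- We do not settle ATAF when some target tail parameter is below 2. Nor do we settle TAF on isotropic targets with $\alpha\le1$ or $3\le\alpha<6$.
- Theorem 5 classifies stationary points. It gives no convergence rate, and it does not exclude trajectories along which some $\nu_j\to\infty$.
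- Theorem 7 does not estimate how often a random initialization reaches a spurious optimum.

## 5 Related Work

**Fat tails in variational inference** TAF [10], ATAF [13] and later tail-transforming flows [8] have been analysed mainly through the tails they can represent. Standard guarantees for optimizing location–scale families use a log-concave target and a restricted scale matrix [6], and neither is available here. Chen and Liu [5] avoid optimizing over rotations by using a spectral method. It recovers rotated product targets when the relevant eigenvalues are distinct. Theorem 5 concerns the ELBO itself, and it allows non-orthogonal mixing and identically distributed factors. We know of no earlier global landscape result with learned tail parameters.

**Landscapes for unmixing** With $\nu$ fixed, $F$ is a likelihood contrast for independent component analysis, whose stability near a separating solution is classical [1]. The closest global result we know is that of Jin [11]. It shows that signed permutations are the only local maximizers of the entrywise $\ell_4$ norm on the orthogonal group, an objective studied in [15], and it is the source of the rank-two pivot. In our setting the matrix is unconstrained, fourth moments may be infinite, and the source distributions are themselves optimized. Theorem 7 shows that a pivot argument in $A$ alone cannot exclude spurious optima for $\alpha\in(1,3)$. Theorem 2 supplies the additional information.

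**Tools** The sign-change argument in Theorem 2 follows the method of Chebyshev systems [12]. The support of $W$ comes from the classical construction of semibiplanes as quotients of a projective plane by an involution [9], and we claim no novelty for the matrix itself.

## 6 Discussion

For affine maps and linearly mixed StudentT targets with a common tail parameter $2\le\alpha<3$, TAF and ATAF have the same global optimum. In high dimension only ATAF is free of spurious local optima, and supplying TAF with the true tail parameter does not remove them. Separate tail parameters can therefore be worth learning even when their final values are known.

The main open case is ATAF with target tail parameters below 2. There a mixed coordinate may have infinite variance, so the pivot direction of Lemma 3 may have infinite curvature.
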